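\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ypred}{\hat Y}
\newcommand{\hyp}{\mathcal{H}}
\DeclareMathOperator{\re}{Re}

\title{Recommendations as Erasures:\\ The Exact Cost of Debiasing Normalized Ranking Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Propensity weighting removes selection bias from additive performance measures like DCG. It does not cover nDCG, Recall or MAP, whose denominators depend on all of a user's ratings. In this paper, we determine how many users any method needs to debias these measures. For every vector of known propensities, the logarithm of the minimax sample size is given by a single-letter formula, in which each item contributes a price that depends only on its own propensity. The formula has the exact leading constant as the target error tends to zero, uniformly over catalog sizes and arbitrarily small propensities of the unrecommended items. It applies to every top-$k$ measure that depends on the unrecommended items at all, and it extends to learning and to propensities that differ across users. The proof shows that the bias-variance trade-off factorizes over items under complex interpolation, which also yields an estimator built from products of inverse-propensity terms.
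\end{abstract}

\section{Introduction}
Recommender systems are usually evaluated on ratings that cover a small and unrepresentative part of the catalog. \citet{schnabel} showed how to correct for this when the performance measure is a sum over user-item pairs: weighting each observed term by its inverse propensity gives an unbiased estimate, and optimizing that estimate gives a learning method. Most reported measures, however, are not such sums. Recall divides by the number of items a user likes, and nDCG divides by the score of the user's ideal ranking. These denominators involve items that were neither recommended nor rated. Even with perfectly known propensities, it is therefore unclear how much data it takes to debias them.

We answer this question by viewing each user's data as a row of true ratings from which entries have been erased. The difficult part of every normalized measure turns out to be the same. One has to estimate how often a user likes \emph{none} of the remaining items. We compute the best trade-off between bias and variance for this task, for arbitrary propensities.

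The paper makes four contributions. First, we prove that the trade-off factorizes over items. Each item has a price $\varphi_\theta(p)$, defined by a two-dimensional extremal problem, and prices add. Second, we show that the number $U^*$ of users needed to estimate a normalized measure with error $\eps$ satisfies
\[
\log U^*=(1+o(1))\cdot 2\inf_{0<\theta<1}\frac{\log(1/\eps)+\sum_i\varphi_\theta(p_i)}{\theta}.
\]
This gives a dichotomy for top-$k$ measures: either the measure ignores the unrecommended items and $O(\eps^{-2})$ users suffice, or this formula applies. Third, we show that the same quantity governs learning. Fourth, we determine the minimax error, up to a factor $U^{o(1)}$, when each of $U$ users has different propensities.

The formula can be evaluated in the regimes of most interest. For example, if users rate on average $m\ll\sqrt{IL}$ uniformly chosen items out of $I$, and $1\ll L=\log(1/\eps)\ll I$, then
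\[
U^*=\exp\Big((1+o(1))\sqrt{2IL}\,\log\big(\sqrt{IL}/m\big)\Big).
\]
On the same data, DCG needs a number of users that is linear in $I/m$.

\section{Related Work}
The propensity-scored estimators of \citet{schnabel} and their extensions to learning-to-rank \citep{joachims,agarwal} are restricted to additive measures. Estimators for normalized measures commonly plug in an estimate of the denominator \citep{aslam,yilmaz,yang}, and \citet{jeunen} point out that normalization conflicts with unbiased off-policy evaluation. In online ranking, \citet{chaudhuri} show that normalized measures cannot be learned from feedback on the top item alone. These works do not determine what the best estimator can achieve when every rating has a positive propensity.

Mathematically closest to our work is lossy population recovery \citep{dvir,moitra}, where one estimates the probability of a binary string from samples whose coordinates are each kept with the same probability $p$. \citet{psw} show that for sufficiently long strings this takes $\eps^{-2\max\{1,(1-p)/p\}}$ samples, up to logarithmic factors. \citet{dos} find the exponent up to a constant factor for small $p$ and length $I\ge16L/p^2$. We take two ideas from these papers, namely the duality between estimators and pairs of priors, and the use of the three-lines theorem. The $\chi^2$ form of the duality is due to \citet{pw}. These analyses reduce the problem to one polynomial in the Hamming weight, which relies on equal propensities. Our argument instead assigns an analytic curve to each item. It gives the exact constant for all lengths and all propensity vectors, and the exponent of \citet{psw} is a limiting case.

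Related but different is the approximate degree of the AND function, whose weighted version was determined up to constants, at constant error, by \citet{ambainis} and \citet{bmtw}. The curves in Eq.~\eqref{eq:curve} were suggested by the variable-time search of \citet{ambainis}. Our main tool is the complex interpolation method of \citet{calderon}, for which we refer to \citet{bl}.

\section{Performance Estimation for Normalized Measures}
Consider first a toy example with $1000$ items and binary ratings. Each user rates $10$ items drawn uniformly at random, as in the Yahoo!~R3 test set \citep{marlin}. Suppose every user likes the first recommended item and dislikes the second. A user's nDCG@2 is then $1$ if the user likes none of the other $998$ items, and about $0.613$ otherwise. Theorem~1.1 of \citet{bmtw} provides two distributions on $\{0,1\}^{998}$ that agree on every $10$ coordinates, while their masses at zero differ by $2\Pr(\mathrm{Bin}(998,\frac12)\le493)>0.7$. The two populations generate identically distributed data, yet their nDCG@2 differs by more than $0.25$. With independent observations, such populations can eventually be told apart. Our question is how many users this takes.

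\subsection{Task: Estimating Normalized Recommendation Quality}
There are $U$ users and $I\ge2k$ items. The true ratings $Y_{u,i}\in\{0,\dots,\bar r\}$ are fixed and arbitrary. Rating $Y_{u,i}$ is revealed if $O_{u,i}=1$, where the $O_{u,i}$ are independent Bernoulli variables with known propensities $P_{u,i}\in(0,1]$. We write $P_u$ for the $u$-th row of $P$. A prediction $\ypred$ ranks the items for each user and recommends the first $k$. Its quality $R(\ypred)$ is the average over users of a score $f\in[0,1]$.

\begin{definition}[Normalized Measure]
A \emph{top-$k$ measure} is a score $f(v,w)$ that depends only on the list $v$ of ratings of the $k$ recommended items and the sorted list $w$ of the $k$ largest ratings among the other items. A \emph{normalized measure} is either a top-$k$ measure that is not a function of $v$ alone, or Recall@$k$. The latter is the fraction of a user's positively rated items that are recommended, with $0/0=0$.
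\end{definition}

For $k\ge2$, both nDCG@$k$ and MAP@$k$ (with denominator $\min\{k,\#\text{relevant}\}$) are normalized measures. An estimator has \emph{error at most $\eps$} if its root mean squared error for $R(\ypred)$ is at most $\eps$ for every $Y$. We say that \emph{top overlap} holds if the first $2k$ items of each user's ranking have propensities in $[p_0,1-p_0]$, for a constant $p_0>0$. This places no restriction on the other items.

If $f$ is a function of $v$ alone, as for rescaled DCG@$k$, then $f(v)\prod_iO_{u,i}/P_{u,i}$, with the product over the recommended items, is unbiased. Under top overlap, $p_0^{-k}\eps^{-2}$ users then suffice. We now turn to the other case.

\subsection{The Price of One Item}
Take one item with a binary rating $y$ and propensity $p$, and let $\rho=(1-p)/p$. Every unbiased estimator of a function $m=(m_0,m_1)\in\C^2$ of $y$ has the form $c+(m_y-c)\,O/p$ for some baseline $c$. The size of the function and the size of its best estimator are measured by
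\begin{equation}\label{eq:norms}
\|m\|_0=\max_y|m_y|,\qquad \|m\|_1=\min_{c\in\C}\max_y\big(|m_y|^2+\rho|m_y-c|^2\big)^{1/2}.
\end{equation}
A \emph{curve} is a bounded continuous map on the strip $0\le\re z\le1$ that is holomorphic inside. A curve $m(z)\in\C^2$ is \emph{admissible} if $\|m(z)\|_j\le1$ whenever $\re z=j$, for $j=0,1$.

\begin{definition}[Price of an Item]
For $0<\theta<1$,
\[
\varphi_\theta(p)=-\log\,\sup\{\xi>0:\ m(\theta)=(\xi,0)\text{ for some admissible curve }m\}.
\]
\end{definition}

The price does not involve the catalog, the measure or the sample size. The following lemma (proof in appendix) bounds it from both sides.

\begin{lemma}[Bounds on the Price]\label{lem:price}
The price is nonnegative and nonincreasing in $p$. The ratio $\varphi_\theta(p)/\theta$ is nondecreasing in $\theta$ and at most $\frac12\log(1/p)$. With $x=\theta\rho$:
\begin{itemize}
\item[(a)] If $x\le1$, then $\varphi_\theta(p)=0$. If $x>1$, then $\varphi_\theta(p)\le\log\cosh(\theta\ell)$ for every $\ell>0$ with $e^{2\ell}-1\ge2x\ell$, and in particular for $\ell=\log x$.
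\item[(b)] If $x\ge1+\delta$ with $0<\delta\le1$, then $\varphi_\theta(p)\ge10^{-6}\delta^3\theta^2$.
\item[(c)] For $0<\eta<1$, $\varphi_\theta(p)\ge\log\cosh\big(\frac{1-\eta}{2}\,\theta\log_+(\eta x/16)\big)$.
\end{itemize}
\end{lemma}

Thus an item is free exactly when its odds of being observed are at least $\theta$. Its price is $\log\cosh((\frac12+o(1))\theta\log x)$ as $x\to\infty$.

\subsection{The Interpolated Propensity-Scored Estimator}
For one user and a set $A$ of items with binary ratings, let $Z_A(y)=\ind\{y_i=0\text{ for all }i\in A\}$. For $b\ge0$, the best bias-variance trade-off for $Z_A$ is
\[
K_A(b)=\min_g\Big\{\max_y|\E_yg-Z_A(y)|+e^{-b}\max_y(\E_yg^2)^{1/2}\Big\},
\]
where $g$ ranges over functions of the user's observed data. The choice $b=\frac12\log U$ corresponds to averaging over $U$ users.

Choose admissible curves with $m^i(\theta)=(\xi_i,0)$ and baselines $c_i(z)$ as in Eq.~\eqref{eq:norms}. Our estimator of $Z_A$ is
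\begin{equation}\label{eq:est}
g=\re\int_{-\infty}^{\infty}e^{b(z-\theta)}\prod_{i\in A}\frac{c_i(z)+\big(m^i_{y_i}(z)-c_i(z)\big)O_i/p_i}{\xi_i}\cdot\frac{\sin\pi\theta\;ds}{2(\cosh\pi s+\cos\pi\theta)},\qquad z=1+s\sqrt{-1}.
\end{equation}
Each factor is an ordinary inverse-propensity estimate with a baseline. The curves behind Lemma~\ref{lem:price}(a) are explicit:
\begin{equation}\label{eq:curve}
\begin{aligned}
&m_0=1, && m_1=\frac{z-\theta}{z+\theta}, && c=1 && \text{if }\theta\rho\le1,\\
&m_0=\frac{c+e^{-\ell z}}{1+ce^{-\ell z}}, && m_1=\frac{c-e^{-\ell z}}{1-ce^{-\ell z}}, && c=e^{-\theta\ell} && \text{if }\theta\rho>1.
\end{aligned}
\end{equation}
With these curves, only the factors of observed items depend on $z$.

The next result (proof in appendix) is the core of the paper. It says that with near-optimal curves, this item-by-item construction cannot be improved at leading order. Write
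\[
\Phi_\theta(A)=\sum_{i\in A}\varphi_\theta(p_i),\qquad B_A(L)=\inf_{0<\theta<1}\frac{L+\Phi_\theta(A)}{\theta}.
\]

\begin{proposition}[Factorization of the Bias-Variance Trade-off]\label{prop:tensor}\mbox{}
\begin{itemize}
\item[(a)] For all $b\ge0$ and $0<\theta<1$, $K_A(b)\le\exp(\Phi_\theta(A)-\theta b)$.
\item[(b)] For every $0<\delta<1$ there is an $L_\delta$ such that $K_A\big((1-\delta)B_A(L)\big)\ge e^{-L}$ for all $L\ge L_\delta$, all finite $A$ and all propensities in $(0,1]$.
\end{itemize}
\end{proposition}

\subsection{The Number of Users Needed}
For a propensity vector $\mathbf p=(p_1,\dots,p_I)$, define
\begin{equation}\label{eq:Lambda}
\Lambda(\mathbf p,\eps)=2\inf_{0<\theta<1}\frac{\log(1/\eps)+\sum_{i=1}^I\varphi_\theta(p_i)}{\theta}.
\end{equation}

\begin{theorem}[Exact Sample Complexity Exponent]\label{thm:main}
Fix a normalized measure, $p_0>0$ and $0<\delta<1$. There is an $\eps_0>0$ such that the following holds for all $\eps\le\eps_0$ and all $U$, $I$, $P$ and $\ypred$.
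\begin{itemize}
\item[(a)] If $\log U\ge(1+\delta)\Lambda(P_u,\eps)$ for every user $u$, then some estimator has error at most $\eps$.
\item[(b)] If $\log U\le(1-\delta)\Lambda(P_u,\eps)$ for every user $u$ and top overlap holds, then no estimator has error at most $\eps$.
\end{itemize}
\end{theorem}

When all users share a propensity vector, the two parts meet and $\log U^*=(1+o(1))\Lambda$. The estimator in (a) averages, over users, a signed mixture of estimators of the form~\eqref{eq:est}. Note that $\eps_0$ depends on neither $I$ nor the propensities, and that $\Lambda$ does not depend on the measure. To leading order, changing the gains, the discounts or the form of the normalization does not help.

\section{Propensity-Scored Learning for Normalized Measures}
We now use the estimator for Empirical Risk Minimization (ERM). Given a finite hypothesis space $\hyp$ of predictions, we clip the per-user estimates and select the $\ypred\in\hyp$ with the largest average. The regret of a selection $\ypred$ is $\max_{\ypred'\in\hyp}R(\ypred')-R(\ypred)$. One might hope that choosing between rankings is easier than evaluating them, since the denominator is the same for all rankings. The second part of the following theorem (proof in appendix) rules this out.

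\begin{theorem}[Sample Complexity of Learning]\label{thm:learn}
Fix a normalized measure, $p_0>0$ and $0<\delta<1$, and let $\eps$ be sufficiently small in terms of these.
\begin{itemize}
\item[(a)] Let $0<\eta<1$. If $\log\big(U/\log(2|\hyp|/\eta)\big)\ge(1+\delta)\Lambda(P_u,\eps)$ for every $u$, then ERM has regret at most $\eps$ with probability at least $1-\eta$, for every $Y$.
\item[(b)] Suppose that the score is zero whenever all recommended items are rated zero, and that all rows of $P$ equal a vector $\mathbf p$ with at least $3k$ entries in $[p_0,1-p_0]$. If $\eps^{-2}\le U\le e^{(1-\delta)\Lambda(\mathbf p,\eps)}$, then there is an $\hyp$ of size two for which every selection rule has regret above $\eps$ with probability at least $1/4$, for some $Y$.
\end{itemize}
\end{theorem}

\section{Users with Different Propensities}
In observational data some users rate far more than others. A small group of poorly observed users contributes little to the average, but there is also little data from which to debias it. To balance these effects, define
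\[
\kappa_u(n)=\inf_{0<\theta<1}n^{-\theta/2}\prod_{i=1}^Ie^{\varphi_\theta(P_{u,i})},\qquad
\eps(P)=\max_{\emptyset\ne V\subseteq\{1,\dots,U\}}\ \frac{|V|}{U}\,\min_{u\in V}\kappa_u(|V|).
\]

\begin{theorem}[Minimax Error for Arbitrary Propensity Matrices]\label{thm:matrix}
Fix a normalized measure, $p_0>0$ and $0<\delta<1/2$. There are constants $C$ and $U_0$ such that for all $U\ge U_0$ and all $I$, $P$ and $\ypred$ with top overlap, the minimax root mean squared error lies between $U^{-\delta}\eps(P)$ and $(\log U)^C\eps(P)$.
\end{theorem}

The error is thus determined by a single hardest group of users. The proof is in the appendix.

\section{Evaluation of the Formula}
We close by computing $\Lambda$ under specific observation models. Throughout, $L=\log(1/\eps)$, and proofs are in the appendix.

\subsection{How much does each item matter?}
\begin{corollary}[Closed Form up to a Constant]\label{cor:closed}
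Let $\bar\Lambda$ be defined as in Eq.~\eqref{eq:Lambda}, with $\log\cosh(\theta\log_+(\theta\rho_i))$ in place of $\varphi_\theta(p_i)$. Then $c\bar\Lambda\le\Lambda\le\bar\Lambda$ for a universal constant $c>0$.
\end{corollary}
The explicit curves~\eqref{eq:curve} achieve $\bar\Lambda$. Since $\varphi_\theta(p)/\theta\le\frac12\log(1/p)$, one item can raise $\Lambda$ by at most $\log(1/p)$. The exponential cost comes from the long tail as a whole.

\subsection{How does a long tail affect evaluation?}
\begin{corollary}[Large Catalogs]\label{cor:large}
Let $0<\delta\le1$. If all propensities are at least $p$, then $\Lambda\le2L\max\{1,(1-p)/p\}$. If at least $10^6\delta^{-3}L/p^2$ items have propensity at most $p$, then $\Lambda\ge2(1-\delta)L\max\{1,(1-p)/p\}$, whatever the other propensities are.
\end{corollary}
For equal propensities this is the exponent of \citet{psw}, and it is reached once $I\gg L/p^2$. At the $5\%$ observation rate used in the semi-synthetic experiments of \citet{schnabel}, uniform sampling from a large catalog requires $\eps^{-38+o(1)}$ users for nDCG, against $O(\eps^{-2})$ for DCG.

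\subsection{How does sparsity affect evaluation?}
\begin{corollary}[Sparse Ratings]\label{cor:sparse}
Let all propensities equal $m/I$. If $L/I\to0$ and $\sqrt{IL}/m\to\infty$, then
\[
\Lambda=(1+o(1))\sqrt{2IL}\,\log\big(\sqrt{IL}/m\big).
\]
\end{corollary}
In this case the sampling is completely at random, so a randomized test set does not remove the difficulty. What does remove it is dependence within $O$. If each user is labeled completely with probability $p$, the marginal propensities are unchanged, but weighting whole users needs only $1/(p\eps^2)$ of them. For normalized measures, test collections should therefore label few users deeply rather than many users sparsely.

\section{Conclusions}
We determined the exact exponent of the cost of debiasing normalized ranking measures, for both evaluation and learning. The answer is a sum of per-item prices, and a mixture of products of propensity-weighted terms attains it. The lower bounds are worst-case over ratings and asymptotic in $\eps$, and we made no attempt to optimize $\eps_0$. They show that any method that estimates nDCG or Recall accurately from realistic amounts of sparse, independently observed data must rely on assumptions about the ratings. It remains open whether $\varphi_\theta(p)$ has a closed form, and how the formula changes when propensities have to be estimated.

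\appendix
\section{Proof of Lemma~\ref{lem:price}}
By definition, $e^{\varphi_\theta(p)}$ is the norm of $(1,0)$ in the complex interpolation space with parameter $\theta$ between the two norms in Eq.~\eqref{eq:norms}. We use two standard facts about such spaces in finite dimension \citep[Theorem~4.6.1 and Corollary~4.5.2]{bl}.
\begin{itemize}
\item[(I1)] The norm of a fixed vector is log-convex in $\theta\in[0,1]$, and equals the given norms at $\theta=0,1$.
\item[(I2)] The dual of the interpolation norm is the interpolation norm between the dual norms.
\end{itemize}
Let $\omega$ be the harmonic measure of the strip at $\theta$. It gives mass $\theta$ to the \emph{right line} $\re z=1$, where its density is the one in Eq.~\eqref{eq:est}. Bounded harmonic functions that are continuous up to the boundary satisfy $H(\theta)=\int H\,d\omega$. Scalar curves satisfy $\log|Q(\theta)|\le\int\log|Q|\,d\omega$.

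Since $\|\cdot\|_0\le\|\cdot\|_1$, admissible curves have $|m_y|\le1$ on the whole strip, so $\varphi_\theta\ge0$. The norm $\|\cdot\|_1$ is nonincreasing in $p$, and hence so is the price. The claims about $\varphi_\theta/\theta$ follow from (I1), $\|(1,0)\|_0=1$ and $\|(1,0)\|_1\le p^{-1/2}$.

\paragraph{Part (a).} Both curves in Eq.~\eqref{eq:curve} have $|m_y|=1$ on $\re z=0$ and $m_1(\theta)=0$. For the first, $1-|m_1|^2=|1-m_1|^2/\theta$ on the right line, so it is admissible when $\theta\rho\le1$. For the second, $m_0(\theta)=1/\cosh(\theta\ell)$. With $r=\pm e^{-\ell z}$,
\[
|m_y-c|^2=\frac{(1-c^2)^2|r|^2}{|1+cr|^2},\qquad 1-|m_y|^2=\frac{(1-c^2)(1-|r|^2)}{|1+cr|^2}.
\]
It is therefore admissible if $\rho(1-e^{-2\theta\ell})\le e^{2\ell}-1$, and the left side is at most $2x\ell$. Finally, $e^{2\ell}-1=2e^\ell\sinh\ell\ge2\ell e^\ell$, so $\ell=\log x$ is allowed.

\medskip
For the lower bounds, take an admissible curve with $m(\theta)=(\xi,0)$. Scaling by a factor arbitrarily close to one, we may assume $\sup|m_y|<1$. If $h$ is a scalar curve with $\re h>0$ and $h(\theta)>0$, then
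\begin{equation}\label{eq:weak}
\omega(|h|\ge\lambda)\le2h(\theta)/\lambda\qquad(\lambda>0),
\end{equation}
because $\re\frac{h}{\lambda+h}$ is nonnegative and harmonic, and is at least $\frac12$ where $|h|\ge\lambda$.

\paragraph{Part (b).} By monotonicity in $p$ we may assume $\theta\rho=1+\delta$, so that $\rho>1$. Let $\alpha=\delta/100$ and $q=1-p=\rho p$. Call a point of the right line \emph{good} if $|1-m_0|<\alpha^2/\rho$. By Eq.~\eqref{eq:weak}, the good points have measure at least $\theta-\beta$, where $\beta=2(1-\xi)\rho/\alpha^2$.

At a good point, let $c$ be the optimal baseline. Then $\rho|c-m_0|^2\le1-|m_0|^2\le2\alpha^2/\rho$, so $|c-1|\le2\alpha/\rho$. The inequality $|m_1|^2+\rho|m_1-c|^2\le1$ can be rewritten as $|m_1-qc|^2\le p(1-q|c|^2)$, and the right side is at most $p^2(1+4\alpha)$. Hence $|m_1-q|\le p(1+4\alpha)$.

Put $\sigma=4\alpha p$ and $h=1-m_1+\sigma$. At good points $|h-(p+\sigma)|\le p+\sigma$, so $\re(2/h)\ge1/(p+\sigma)$. Everywhere $|h-(1+\sigma)|\le1$, so the harmonic function $H=\re(2/h)-2/(2+\sigma)$ is nonnegative. At good points,
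\[
H\ge(1-4\alpha)(1+\rho)-1\ge(1-8\alpha)\rho,
\]
while $H(\theta)=2/((1+\sigma)(2+\sigma))\le1$. Therefore $(\theta-\beta)\rho(1-8\alpha)\le1$, which gives $\beta\rho\ge\delta/2$. We conclude that $-\log\xi\ge1-\xi\ge\alpha^2\delta/(4\rho^2)\ge10^{-6}\delta^3\theta^2$.

\paragraph{Part (c).} We may assume $\eta x>16$. The functions $h_y=(1-m_y)/(1+m_y)$ have positive real part. With principal square roots, let
\[
Q=\frac{\sqrt{h_1}-\sqrt{h_0}}{\sqrt{h_1}+\sqrt{h_0}}.
\]
The two roots form an acute angle. Hence $|Q|\le1$ and $|\sqrt{h_1}+\sqrt{h_0}|^2\ge|h_1+h_0|$, so that
\[
|Q|\le\frac{|h_1-h_0|}{|h_1+h_0|}=\frac{|m_0-m_1|}{|1-m_0m_1|}.
\]
On the right line, $\sqrt\rho\,|m_0-m_1|\le\sum_y(1-|m_y|^2)^{1/2}$. Also $1-|m_y|^2\le2(1-|m_0m_1|)\le2|1-m_0m_1|$. Thus $|Q|^2\le8/(\rho|1-m_0m_1|)$ there.

Applying Eq.~\eqref{eq:weak} to $1/(1-m_0m_1)$ gives $\omega(|1-m_0m_1|\le\eta\theta/2)\le\eta\theta$. So $|Q|^2\le16/(\eta x)$ on a set of measure at least $(1-\eta)\theta$. If we write $\xi=1/\cosh s$ with $s>0$, then $h_0(\theta)=\tanh^2(s/2)$ and $h_1(\theta)=1$, so $Q(\theta)=e^{-s}$. Hence $s\ge\frac{1-\eta}{2}\theta\log(\eta x/16)$. \qed

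\paragraph{A consequence.} Suppose $x=\theta\rho\ge1+\delta$ with $0<\delta\le1$, and let $\Psi=\log\cosh(\theta\log(ex))$. We use $\log\cosh(\lambda s)\le\lambda^2\log\cosh s$ for $\lambda\ge1$. If $x\ge32^2$, part (c) with $\eta=\frac12$ gives $\varphi_\theta\ge\Psi/256$. Otherwise $\Psi\le32\theta^2$ and part (b) applies. In both cases,
\begin{equation}\label{eq:psi}
\varphi_\theta(p)\ge10^{-8}\delta^3\Psi.
\end{equation}
For $\theta'\le4\theta$ with $\theta'<1$, part (a) gives $\varphi_{\theta'}(p)\le\log\cosh(8\theta\log(ex))\le64\Psi$. So there is a $D_\delta$, depending only on $\delta$, with
\begin{equation}\label{eq:double}
\varphi_{\theta'}(p)\le D_\delta\,\varphi_\theta(p)\qquad\text{if }\theta\rho\ge1+\delta,\ \theta'\le4\theta\text{ and }\theta'<1.
\end{equation}

\section{Proof of Proposition~\ref{prop:tensor}}
\subsection{Norms and duality}
For $f:\{0,1\}^A\to\C$, let $\|f\|_0=\max_y|f(y)|$. Let $\|f\|_1$ be the minimum of $\max_y(\E_y|g|^2)^{1/2}$ over unbiased estimators $g$ of $f$. For one item these are the norms in Eq.~\eqref{eq:norms}. Define
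\[
K(f,b)=\min_h\big\{\|f-h\|_0+e^{-b}\|h\|_1\big\}.
\]
This is a norm in $f$. For real $f$ we may take real parts, so $K_A(b)=K(Z_A,b)$.

We use the pairing $\langle\mu,f\rangle=\sum_y\mu(y)f(y)$. Let $\tilde\mu(o)=\sum_y\mu(y)\Pr_y(o)$, where $o$ ranges over the possible observations. The dual norms are
\[
\|\mu\|_0^*=\sum_y|\mu(y)|,\qquad \|\mu\|_1^*=\min_\nu\chi(\mu,\nu),\qquad \chi(\mu,\nu)^2=\sum_o\frac{|\tilde\mu(o)|^2}{\tilde\nu(o)},
\]
where $\nu$ ranges over probability distributions on $\{0,1\}^A$ and $0/0=0$. Indeed,
\[
(\|\mu\|_1^*)^2=\sup_g\min_\nu\Big\{2\re\sum_o\tilde\mu(o)g(o)-\sum_o\tilde\nu(o)|g(o)|^2\Big\},
\]
and the minimax theorem lets us maximize over $g$ first. All four norms are submultiplicative under tensor products over disjoint sets of items. For $\|\cdot\|_1$ take a product of estimators, and for its dual take a product of the distributions $\nu$.

The dual ball of an infimal convolution of norms is the intersection of the dual balls. Hence for real $f$,
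\begin{equation}\label{eq:dual}
K(f,b)=\max\{\langle\mu,f\rangle:\ \mu\text{ real},\ \|\mu\|_0^*\le1,\ \|\mu\|_1^*\le e^{-b}\}.
\end{equation}
We have $K_A(0)=1$, and $K_A$ is nonincreasing. Call a pair $(a,b)$ of nonnegative numbers \emph{attainable on $A$} if $K_A(b)\ge e^{-a}$. By Eq.~\eqref{eq:dual} and submultiplicativity, a sum of pairs attainable on disjoint sets is attainable on their union, and on any larger set. Also, $(s,s)$ is attainable on the empty set for every $s\ge0$.

\subsection{Part (a)}
Take admissible curves with $m^i(\theta)=(\xi_i,0)$, and set $F(z)=e^{b(z-\theta)}\bigotimes_im^i(z)/\xi_i$. Then $Z_A=F(\theta)=\int F\,d\omega$. Let $h$ be the part of this integral over the right line, whose real part is the mean of the estimator~\eqref{eq:est}. By submultiplicativity,
\[
\|Z_A-h\|_0\le(1-\theta)e^{-\theta b}\prod_i\xi_i^{-1},\qquad e^{-b}\|h\|_1\le\theta e^{-\theta b}\prod_i\xi_i^{-1}.
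\]
Add the two bounds and let each $\xi_i$ tend to $e^{-\varphi_\theta(p_i)}$. \qed

\subsection{Part (b)}
Fix $0<\delta\le1/10$ and let $\tau=1+\delta$. We prove the claim with $5\delta$ in place of $\delta$. Step~1 shows that part (a) is nearly tight at \emph{some} $b$. Steps~2 and~3 combine such points on small blocks of items to reach the $b$ we need.

\paragraph{Step 1: one nearly tight point.} Let $G$ be a set of items, let $\tau\theta<1$, and put $J=\lceil(\Phi_{\tau\theta}(G)+\log(52/\delta))/\delta\rceil$. We claim that some pair attainable on $G$ satisfies
\begin{equation}\label{eq:point}
\theta b-a\ge\Phi_\theta(G)-\log(26J),\qquad a\le J+\log(26J).
\end{equation}
By (I2), each item has a curve $\mu^i$ with $\|\mu^i(z)\|_j^*\le1$ on $\re z=j$, and with $\langle\mu^i(\theta),(1,0)\rangle$ arbitrarily close to $e^{\varphi_\theta(p_i)}$. We may thus arrange that $\mu=\bigotimes_{i\in G}\mu^i(\theta)$ has $|\langle\mu,Z_G\rangle|\ge\frac12e^{\Phi_\theta(G)}$. The three-lines theorem for $z\mapsto\langle\bigotimes_i\mu^i(z),f\rangle$ gives
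\[
|\langle\mu,f\rangle|\le\|f\|_0^{1-\theta}\|f\|_1^\theta\qquad\text{for all }f.
\]
We now use the usual comparison between real and complex interpolation. For integers $j\ge0$, let $h_j$ attain the minimum in $K_j=K(Z_G,j/\theta)$. By part (a), $e^jK_j\le e^{\Phi_{\tau\theta}(G)-\delta j}$, and in particular $h_j\to Z_G$. We have $\|h_0\|_0\le\|h_0\|_1\le K_0=1$, and
\[
\|h_{j+1}-h_j\|_0\le2K_j,\qquad\|h_{j+1}-h_j\|_1\le2e^{(j+1)/\theta}K_j.
\]
Telescoping gives $\frac12e^{\Phi_\theta(G)}\le1+2e\sum_je^jK_j$, and so $e^{\Phi_\theta(G)}\le13\sum_{j\ge0}e^jK_j$. The terms with $j\ge J$ sum to at most $1/26$. Hence some $j<J$ has $e^jK_j\ge e^{\Phi_\theta(G)}/(26J)$. The pair $a=-\log K_j$, $b=j/\theta$ satisfies Eq.~\eqref{eq:point}.

\paragraph{Step 2: blocks.} Order $A$ by increasing propensity and let $\theta_n=\tau^{-n}$. Fix a \emph{level} $n\ge2$. Call item $i$ \emph{eligible} if $\theta_{n+2}\rho_i\ge1$, and give it the \emph{weight} $\varphi_{\theta_{n+1}}(p_i)$. Eligible items form an initial segment with nonincreasing weights. Ineligible items have $\varphi_{\theta_{n+2}}(p_i)=0$.

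Let $W$ be a large constant depending only on $\delta$. Each eligible item of weight at least $W$ forms its own block. Group the other eligible items greedily into consecutive blocks of total weight in $[W,2W)$, leaving a remainder of weight below $W$. We claim that each block $G$ has an attainable pair with
\begin{equation}\label{eq:block}
\theta_nb_G\ge a_G+\Phi_{\theta_{n+1}}(G),\qquad a_G\le W',
\end{equation}
where $W'$ depends only on $\delta$.

For a block with several items, apply Step~1 with $\theta=\theta_n$. Eligible items have $\theta_{n+1}\rho_i\ge1+\delta$, so Eq.~\eqref{eq:double} gives $\Phi_{\theta_{n-1}}(G)\le2D_\delta W$. Thus $J=O_\delta(W)$, and we can choose $W$ so large that $\log(26J)\le\delta W$. Since $\Phi_{\theta_n}(G)\ge\tau\Phi_{\theta_{n+1}}(G)\ge\Phi_{\theta_{n+1}}(G)+\delta W$, Eq.~\eqref{eq:point} implies Eq.~\eqref{eq:block}.

For a block $\{i\}$, take $\mu=(\frac12,-\frac12)$ and uniform $\nu$, for which $\chi(\mu,\nu)^2=p_i$. By Eq.~\eqref{eq:dual}, the pair $a=\log2$, $b=\frac12\log(1/p_i)$ is attainable. It satisfies $\theta_nb\ge\tau\varphi_{\theta_{n+1}}(p_i)\ge\varphi_{\theta_{n+1}}(p_i)+\delta W$, and $\delta W\ge\log2$.

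\paragraph{Step 3: mixing two levels.} Let $L\ge(W'+6W)/\delta$, and let $a(n)$ be the sum of $a_G$ over the blocks of level $n$. For large $n$ no item is eligible, so $a(n)=0$.

Suppose first that $a(2)\le L$. Add the pairs of all blocks of level $2$ and the pair $(L-a(2),L-a(2))$. This gives an attainable pair $(L,b)$ with
\[
b\ge L+\Phi_{\theta_4}(A)-W\ge(1-\delta)\theta_4B_A(L)\ge(1-5\delta)B_A(L).
\]

Otherwise, there is an $n\ge2$ with $a(n)>L\ge a(n+1)$. For $0\le j\le|A|$, select the blocks of level $n$ that lie within the first $j$ items, and the blocks of level $n+1$ that lie within the remaining items. The sum of the selected $a_G$ is $a(n+1)$ at $j=0$ and $a(n)$ at $j=|A|$. It rises by at most $W'$ when $j$ rises by one. So for some $j$ it lies in $(L-W',L]$.

Fix this $j$. An item outside the selected blocks is ineligible at the level used on its side of the cut, or lies in that level's remainder, or lies in a block of that level that straddles the cut. A straddling block has several items and hence weight below $2W$. So these items contribute at most $6W$ to $\Phi_{\theta_{n+3}}(A)$. Summing Eq.~\eqref{eq:block} over the selected blocks gives an attainable pair $(a,b)$ with $a\le L$ and
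\[
\theta_nb\ge L-W'+\Phi_{\theta_{n+3}}(A)-6W\ge(1-\delta)\theta_{n+3}B_A(L).
\]
Again $b\ge(1-5\delta)B_A(L)$. \qed

\section{Reductions Between Normalized Measures and $Z_A$}
From here on, $C$ and $c$ denote positive constants that depend only on the measure (including $k$ and $\bar r$) and on $p_0$. For $0<\gamma<\frac12$ we write $M=M(\gamma)$ for a quantity of the form $C\log^C(1/\gamma)$.

For integers $0\le j\le n$, there is a signed measure $\sigma_j$ on $[0,\frac12]$ of total variation at most $(4n^2)^j$ such that
\begin{equation}\label{eq:sigma}
\Big|\int t^T\,d\sigma_j(t)-\ind\{T=j\}\Big|\le(4n^2)^j2^{-n}\qquad\text{for all integers }T\ge0.
\end{equation}
Indeed, by Markov's polynomial inequality, the $j$-th coefficient of a polynomial of degree at most $n$ is at most $(4n^2)^j$ times its maximum modulus on $[0,\frac12]$. By the Hahn--Banach and Riesz theorems, this coefficient is represented by a measure $\sigma_j$. The left side of Eq.~\eqref{eq:sigma} then vanishes for $T\le n$, and for $T>n$ we use $t^T\le2^{-n}$.

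\begin{lemma}[Estimating a Measure from $Z_A$]\label{lem:up}
Fix a user and a ranking, and let $A$ be the whole catalog. For all $b\ge0$ and $0<\gamma<\frac12$, the user's score has an estimator with bias at most $\gamma+MK_A(b)$ and root second moment at most $Me^bK_A(b)$, for all ratings.
\end{lemma}
\begin{proof}
Call $\prod_iq_i(y_i)$ a \emph{product test} if each $q_i$ maps ratings into $[0,1]$. Thresholding the $q_i$ at independent uniform variables writes it as a mixture of indicators $\prod_i\ind\{y_i\in S_i\}$. Each indicator is $Z_A$ applied to the bits $\ind\{y_i\notin S_i\}$, which are observed with the same propensities. So every product test has an estimator with bias at most $K_A(b)$ and root second moment at most $e^bK_A(b)$. It remains to approximate the score within $\gamma$ by a signed mixture of product tests of total mass $M$.

Recall@$k$ equals $\sum_i\ind\{y_i>0\}\int_0^1t^{S_{-i}}dt$, where $i$ runs over the recommended items and $S_{-i}$ counts the positive ratings other than $y_i$. This mixture has mass $k$.

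For a top-$k$ measure, let $T_r$ count the unrecommended items rated at least $r$. The list $w$ is determined by the values $\min\{k,T_r\}$ for $1\le r\le\bar r$. So the score is a linear combination, with at most $C$ terms and coefficients at most $C$, of products of an indicator of $v$ and at most $\bar r$ factors $\ind\{T_r=j\}$ with $j<k$. Replace each factor using Eq.~\eqref{eq:sigma} with $n=\lceil C\log(1/\gamma)\rceil$. An indicator of $v$ times $\prod_rt_r^{T_r}$ is a product test, which completes the proof.
\end{proof}

\begin{lemma}[Estimating $Z_A$ from a Measure]\label{lem:down}
Fix a user and a ranking, and let $A$ be a set of items outside the first $2k$ positions. One can fix the ratings in the first $2k$ positions and a rating $r^*>0$ with the following property. Give the items of $A$ the ratings $r^*y$ with $y\in\{0,1\}^A$, give all further items the rating zero, and let $f_A(y)$ be the resulting score. Then for all $b\ge0$ and $0<\gamma<\frac12$,
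\[
K_A(b)\le\gamma+M\big(K(f_A,b)+e^{-b}\big).
\]
Moreover, there are two rating vectors that differ only in one of the first $2k$ positions and whose scores differ by at least $c$.
\end{lemma}
\begin{proof}
For a top-$k$ measure, choose $v$ and $w$ with $f(v,w)\ne f(v,0)$, and give the recommended items the ratings $v$. Pass from $0$ to $w$ by inserting the entries $w_1\ge w_2\ge\dots$ one at a time. Some insertion, say of $r^*=w_j>0$, changes the score. This proves the last claim.

Let $\psi(S)$ be the score when the positive unrecommended ratings are $w_1,\dots,w_{j-1}$ and $S$ copies of $r^*$. Then $\psi(0)\ne\psi(1)$, and $\psi(S)=\psi(k)$ for $S>k-j$. Let $s\le k-j$ be the largest integer with $\psi(s)\ne\psi(k)$. Fill positions $k+1,\dots,2k$ with $w_1,\dots,w_{j-1}$, then $s$ copies of $r^*$, then zeros. Now $f_A=\psi(k)+(\psi(s)-\psi(k))Z_A$. Since $K(1,b)\le e^{-b}$, the inequality follows.

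For Recall@$k$, rate the first item $r^*=1$ and the next $2k-1$ items zero. Changing the first rating to zero proves the last claim. With $S=\sum_iy_i$, we have $f_A=1/(1+S)=\int_0^1s^Sds$. Let $N_th(y)$ be the mean of $h$ after each $1$ in $y$ is independently reset to $0$ with probability $t$. This resetting can be carried out on the observed data, so $N_t$ increases neither norm, and $K(N_tf_A,b)\le K(f_A,b)$. A change of variables gives
\[
f_A-(1-t)N_tf_A=\int_0^ts^Sds=\frac{t^{S+1}}{S+1}.
\]
Integrating against $\sigma_1$ and using Eq.~\eqref{eq:sigma} yields $K_A(b)\le4n^22^{-n}+8n^2K(f_A,b)$. Take $n=\lceil C\log(1/\gamma)\rceil$.
\end{proof}

\section{Proofs of the Theorems}
Write $L=\log(1/\eps)$, and let $B_u(L)=\frac12\Lambda(P_u,\eps)$. Note that $B_u(L)\ge L$.

\subsection{Proof of Theorem~\ref{thm:main}}
\paragraph{Part (a).} Let $b=\frac12\log U\ge(1+\delta)B_u(L)$. For each user, some $\theta$ satisfies $\theta b\ge(1+\delta/2)(L+\Phi_\theta(A))$, where $A$ is the whole catalog. Proposition~\ref{prop:tensor}(a) gives $K_A(b)\le\eps^{1+\delta/2}$. Average the independent estimators of Lemma~\ref{lem:up} with $\gamma=\eps/2$. The error is at most $\eps/2+2M\eps^{1+\delta/2}$, which is below $\eps$ for small $\eps$.

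\paragraph{Part (b).} Suppose that $\hat R$ has error at most $\eps$, and let $t=e^{-b}=U^{-1/2}$. For each user, choose between the two rating vectors of Lemma~\ref{lem:down} by a fair coin. The coin stays hidden with probability at least $p_0$, so the Bayes mean squared error is at least $c/U$. Hence $t\le C\eps$.

Fix a user, and let $A$ be the set of items beyond position $2k$. By Lemma~\ref{lem:price} and top overlap, $B_A(L)\ge B_u(L)-k\log(1/p_0)\ge(1-\delta/4)B_u(L)$ for small $\eps$. Also $B_A((1-\delta/4)L)\ge(1-\delta/4)B_A(L)$. Since $b\le(1-\delta)B_u(L)\le(1-\delta/4)^3B_u(L)$, Proposition~\ref{prop:tensor}(b) gives $K_A(b)\ge\eps^{1-\delta/4}$. Lemma~\ref{lem:down} with $\gamma=\eps$ then gives, for small $\eps$,
\[
K(f_A,b)\ge\kappa:=\eps^{1-\delta/8}.
\]
By Eq.~\eqref{eq:dual}, there are a real $\mu$ and a distribution $\nu$ with $\|\mu\|_0^*\le1$, $\chi(\mu,\nu)\le t$ and $\langle\mu,f_A\rangle\ge\kappa$. By Cauchy--Schwarz, $s=\sum_y\mu(y)$ satisfies $|s|\le t$. So $\mu'=\mu-s\nu$ sums to zero and has $\|\mu'\|_0^*\le2$, $\chi(\mu',\nu)\le t$ and $\langle\mu',f_A\rangle\ge\kappa-t>0$. Define the probability distributions
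\[
\pi^\pm=\frac\nu2+\frac{|\mu'|}{2\|\mu'\|_0^*}\pm\frac{\mu'}4\ \ge\ \frac\nu2 .
\]
The mean of $f_A$ under $\pi^+$ exceeds that under $\pi^-$ by at least $(\kappa-t)/2$. The $\chi^2$-divergence between the two laws of the user's data is at most $t^2/2$ in either direction.

Draw all users independently from their priors $\pi^+$, or all from their priors $\pi^-$. The $\chi^2$-divergence between the two laws of the full data is at most $(1+t^2/2)^U-1<0.65$. Under either prior, $R(\ypred)$ has standard deviation at most $t/2$. Hence $\hat R$ has standard deviation at most $\eps+t/2$, and its mean is within $\eps$ of the mean of $R(\ypred)$. By Cauchy--Schwarz, the two means of $\hat R$ differ by at most $\eps+t/2$. Therefore $(\kappa-t)/2\le3\eps+t/2$, so $\kappa\le C\eps$. This is false for small $\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:learn}}
\paragraph{Part (a).} Let $n=U/\log(2|\hyp|/\eta)$, $b=\frac12\log n$, $\gamma=\eps/4$ and $\beta=M\eps^{1+\delta/2}$. As above, Lemma~\ref{lem:up} gives, for each user and hypothesis, an estimator with bias at most $\gamma+\beta$ and second moment at most $n\beta^2$. Clip it to $[-n\beta,n\beta]$, which adds at most $\beta$ to the bias. By Bernstein's inequality and a union bound, all $|\hyp|$ averages are within $3\beta$ of their means with probability at least $1-\eta$. The regret of ERM is then at most $2(\gamma+5\beta)\le\eps$.

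\paragraph{Part (b).} Fix a \emph{standard} ranking whose first $3k$ items have propensities in $[p_0,1-p_0]$, and let $A$ consist of the other items. Here $t=U^{-1/2}\le\eps$. Construct $\pi^\pm$ for this $A$ as in the proof of Theorem~\ref{thm:main}(b); the only change is that $3k$ items are removed rather than $2k$. The items in positions $2k+1,\dots,3k$ are rated zero, so a \emph{null} ranking that recommends them has score zero.

Form two disjoint groups of $\lfloor U/2\rfloor$ users. For $j=1,2$, let $\ypred_j$ use the standard ranking on group $j$ and the null ranking on all other users. Draw group $1$ from $\pi^\pm$ and group $2$ from $\pi^\mp$, with a uniformly random sign, and give any leftover user zero ratings. Given the sign, $\pm(R(\ypred_1)-R(\ypred_2))$ has mean at least $(\kappa-t)/6$ and standard deviation at most $\eps/2$. For small $\eps$, it exceeds $\eps$ with probability at least $0.99$.

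The two laws of the data have total variation distance at most $\frac12\sqrt{0.65}<0.41$. So any rule selects the hypothesis that disagrees with the sign with probability at least $0.29$. Its regret exceeds $\eps$ with probability at least $0.28$ under the prior, and hence for some $Y$. \qed

\subsection{Proof of Theorem~\ref{thm:matrix}}
\paragraph{Upper bound.} Let $D=U\eps(P)$. Since $\kappa_u(1)=1$, we have $D\ge1$. Let $n_u$ be the largest power of two not exceeding $U$ with $n_u\kappa_u(n_u)\le D$. For each $n$, fewer than $2n$ users have $n_u=n$. This is clear if $2n>U$. Otherwise each such user has $2n\,\kappa_u(2n)>D$, and $2n$ of them would contradict the definition of $\eps(P)$. Hence $\sum_u1/n_u\le2(1+\log_2U)$.

Apply Lemma~\ref{lem:up} and Proposition~\ref{prop:tensor}(a) with $b=\frac12\log n_u$ and $\gamma=1/U$. The estimator for user $u$ has bias at most $1/U+MD/n_u$ and second moment at most $M^2D^2/n_u$. Their average has error at most $(\log U)^CD/U$.

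\paragraph{Lower bound.} Let $V$ attain the maximum in $\eps(P)$, and put $n=|V|$ and $\kappa=\min_{u\in V}\kappa_u(n)\le1$. For $u\in V$ and every $\theta$, we have $\log(1/\kappa)+\sum_i\varphi_\theta(P_{u,i})\ge\frac\theta2\log n$. With $\eps=\kappa U^{-\delta}$, it follows that
\[
\Lambda(P_u,\eps)\ge\log n+2\delta\log U\ge\frac{\log n}{1-\delta}.
\]
For large $U$ we have $\eps\le\eps_0$. Set all ratings outside $V$ to zero and apply Theorem~\ref{thm:main}(b) to the users in $V$. The minimax error for $R(\ypred)$ is at least $(n/U)\,\eps=U^{-\delta}\eps(P)$. \qed

\section{Proofs of the Corollaries}
\paragraph{Corollary~\ref{cor:closed}.} Let $\bar\varphi_\theta=\log\cosh(\theta\log_+(\theta\rho))$. Lemma~\ref{lem:price}(a) gives $\varphi_\theta\le\bar\varphi_\theta$. If $\bar\varphi_{\theta/2}>0$, then $\theta\rho>2$, and Eq.~\eqref{eq:psi} with $\delta=1$ gives $\varphi_\theta\ge10^{-8}\bar\varphi_{\theta/2}$. Substitute both bounds into Eq.~\eqref{eq:Lambda}. \qed

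\paragraph{Corollary~\ref{cor:large}.} Let $\rho=(1-p)/p$. For the upper bound, let $\theta$ increase to $\min\{1,1/\rho\}$; all prices vanish. For the lower bound, $\Lambda\ge2L$ always holds, so assume $\rho>1$. If $\theta\le(1+\delta)/\rho$, then $L/\theta\ge(1-\delta)L\rho$. For larger $\theta$, Lemma~\ref{lem:price}(b) gives $\sum_i\varphi_\theta(p_i)/\theta\ge L\theta/p^2\ge L\rho$. \qed

\paragraph{Corollary~\ref{cor:sparse}.} Put $p=m/I$, $\theta_0=\sqrt{L/I}\to0$ and $x=\theta_0/p=\sqrt{IL}/m\to\infty$. Uniformly on the range $\theta_0/\log^2x\le\theta\le10\theta_0/\log x$, we have $\log(\theta\rho)\sim\log x$ and $\theta\log x\to0$. Apply Lemma~\ref{lem:price}(a) with $\ell=\frac12\log(\theta\rho)+\log\log(\theta\rho)$, and Lemma~\ref{lem:price}(c) with $\eta=1/\log x$. Together they give $\varphi_\theta(p)=(\frac18+o(1))\theta^2\log^2x$ on this range.

The expression $2(L/\theta+I\theta\log^2x/8)$ is minimized at $\theta=\sqrt8\,\theta_0/\log x$, with value $\sqrt{2IL}\log x$. Below the range, $2L/\theta\ge2\sqrt{IL}\log^2x$. Above it, monotonicity of $\varphi_\theta/\theta$ gives $2I\varphi_\theta(p)/\theta\ge(2.5-o(1))\sqrt{IL}\log x$. Both are larger than that value. \qed

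\end{document}
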